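# Longer Delays Can Help Delaytron: Tight Rates for Delayed Updates under Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delaytron learns a multiclass classifier from delayed bandit feedback by applying each update when it arrives. Its published bounds grow with the sum of the delays. We ask whether this sum really determines its performance when examples and delays are i.i.d., and show that it does not. There is separable data on which its classifier has constant error rate under delays uniform on $\{1,\dots,n\}$, but error rate $\mathcal O(n^{-1/6})$ under geometric delays that are at least as long in every round. We also determine the regret of the underlying method, delayed stochastic subgradient descent, on Lipschitz convex objectives. For mean delay $D$ and horizon $T\gtrsim D^2$, it is $\Theta(\sqrt{DT})$ for uniform delays and $\Theta(D^{1/3}\sqrt T)$ for geometric delays. For every log-convex delay law it is $\sqrt{h_*T}$ up to a power of $\log D$, where $h_*$ is the least $h$ with $h\Pr(d\le h)^2\ge1$. The lower bound $\Omega(\sqrt{h_*T})$ holds for every law with finite mean.

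**Index Terms:** online learning, multiclass classification, bandit feedback, random delays, regret.

## I. Introduction

In bandit multiclass classification, the learner is told only whether its prediction was correct. Banditron [2] handles this with random exploration and an unbiased estimate of the Perceptron update. Second-order methods later improved its regret [3]. Manwani and Agarwal [1] introduced Delaytron, which applies the Banditron update of round $t$ after a delay $d_t$. Their regret bounds scale with $\sqrt{\sum_t d_t}$. Shibukawa et al. [4] obtained surrogate regret $\mathcal O(\sqrt{(K+D)T})$ for $K$ labels and a fixed delay $D$.

Delays are often random. The experiments in [1] draw them from a fixed range, while conversion times in advertising are commonly modeled as exponential [5]. A bound in terms of $\sum_t d_t$ treats these two cases alike. This suggests a question: *does the mean delay determine what Delaytron pays, and are longer delays always worse?*

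For nonsmooth convex losses, delayed gradient descent has regret $\mathcal O(\sqrt{DT})$ when the average delay is $D$ [6]. Asynchronous SGD has a guarantee of the same form [7]. Attia, Gaash and Koren [8] use filtering and mini-batching to replace $D$ by $\min_q(1+\tau_q)/q$, where $\tau_q$ is the $q$-quantile of the delays. For geometric delays this is still of order $D$. Other work treats smooth objectives [9], [10] and a distributed Perceptron with bounded staleness [11].

Two results hint that the shape of the delay law matters. Mitliagkas et al. [12] showed that geometric staleness makes the *expected* iterates follow a momentum recursion. Bernard [13] studied how spreading out a delay stabilizes linear feedback. Neither controls the regret on a nonsmooth loss, where the randomness of the arrival times turns out to set the rate.

We know of no earlier result that separates delay laws in this setting. Our contributions are as follows.

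1. Under geometric delays, unmodified delayed subgradient descent has regret $\Theta(D^{1/3}\sqrt T)$, improving the $\sqrt{DT}$ guarantees above (Corollary 2).
2. For every log-convex law, we determine this regret up to logarithmic factors. It is governed by the lower tail of the law (Theorems 3 and 5).
3. In Delaytron's mistake bound with exploration rate $\gamma$, geometric delays replace $D$ by $(D^2K/\gamma)^{1/3}$. The algorithm is unchanged (Corollary 1).
4. Under uniform delays, Delaytron pays the full mean delay. Making the feedback arrive later can then reduce the errors of its classifier by a polynomial factor (Theorem 4).

The proofs borrow the virtual iterate of asynchronous optimization [14], [7] and the multipliers of Zames and Falb [15], which were applied to optimization methods in [16]. They also use positivity properties of log-convex kernels, which are classical for power series and Volterra equations [17], [18]. The new step in the upper bounds is to choose a multiplier that cancels the mean effect of the delay while limiting the noise from arrival times.

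## II. Setting: Delaytron with Random Delays

The examples $(x_t,y_t)$ are i.i.d., with $y_t\in[K]$. The delays $d_t\in\{1,2,\dots\}$ are i.i.d. copies of $d$ and are independent of everything else. Write
$$D=\mathbb E d<\infty,\qquad F(h)=\Pr(d\le h),\qquad h_*=\min\{h\in\mathbb N: hF(h)^2\ge1\}.$$
Markov's inequality gives $h_*\le4D$.

Fix $\gamma\in(0,1/2]$ and $\eta>0$. In round $t$, Delaytron does the following.

1. Set $W_t=\eta\sum_{s+d_s\le t}\tilde U_s$ and $\hat y_t=\arg\max_j(W_tx_t)_j$, with a fixed rule for ties.
2. Predict $\tilde y_t$, drawn from $P_t(r)=(1-\gamma)\mathbb I[r=\hat y_t]+\gamma/K$.
3. Generate the update below, which becomes available at the start of round $t+d_t$:
$$\tilde U_t=\Big(\frac{\mathbb I[\tilde y_t=y_t]}{P_t(\tilde y_t)}e_{\tilde y_t}-e_{\hat y_t}\Big)x_t^\top .$$

The predictions do not depend on $\eta$. Let $M=\mathbb E\sum_{t\le T}\mathbb I[\hat y_t\ne y_t]$ count the errors of the classifier. The expected number of wrong predictions is at most $M+\gamma T$.

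Averaging $\tilde U_t$ over $\tilde y_t$ gives $U_t=(e_{y_t}-e_{\hat y_t})x_t^\top$. In [1], $-U_t$ is described as a gradient of the multiclass hinge loss $l_H$. It is in fact a subgradient of the Perceptron loss, and we use no theorem from [1]. Thus Delaytron is delayed stochastic subgradient descent on
$$f(W)=\mathbb E\big[\max_j(Wx)_j-(Wx)_y\big],\qquad f(0)=\min f=0. \tag{1}$$

We analyze this method for any convex $f$ that is bounded below on a Euclidean space:
$$w_t=-\eta\sum_{s+d_s\le t}g_s,\qquad \nabla_t:=\mathbb E[g_t\mid\mathcal F_t]\in\partial f(w_t). \tag{2}$$
Here $\mathcal F_t$ contains everything drawn before round $t$, including the delays. The delay $d_t$ is independent of $(\mathcal F_t,g_t)$, and $w_t=0$ for $t\le1$. Put
$$\Delta=f(0)-\inf f,\qquad \Gamma_0=\sum_{t\le T}\mathbb E\|\nabla_t\|^2,\qquad \Gamma=\sum_{t\le T}\mathbb E\|g_t\|^2<\infty,$$
and $\mathrm{Reg}(u)=\sum_{t\le T}\mathbb E[f(w_t)-f(u)]$. Note that $\Gamma_0\le\Gamma$.

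The worst-case regret of (2) with the best constant step size is
$$\mathcal R_T=\inf_{\eta>0}\ \sup\ \mathrm{Reg}(u).$$
The supremum ranges over all dimensions, all convex $f$ with a minimizer $u$ of norm at most 1, and all oracles $g_t=g(w_t,\omega_t)$ with i.i.d. $\omega_t$ and $\sup_w\mathbb E\|g(w,\omega)\|^2\le1$. These conditions imply $\Delta\le1$.

## III. Analysis

Let $Q_t=\sum_{s<t<s+d_s}g_s$ be the sum of the pending gradients. The virtual iterate is $v_t=w_t-\eta Q_t=-\eta\sum_{s<t}g_s$. The effect of delay is contained in
$$\mathcal E=\sum_{t\le T}\mathbb E\langle\nabla_t,Q_t\rangle .$$

**Lemma 1.** For every $u$,
$$\frac{\mathbb E\|v_{T+1}-u\|^2}{2\eta}+\mathrm{Reg}(u)\le\frac{\|u\|^2}{2\eta}+\eta\Big(\frac\Gamma2+\mathcal E\Big).$$

*Proof.* Since $v_{t+1}=v_t-\eta g_t$,
$$\mathbb E\|v_{t+1}-u\|^2=\mathbb E\|v_t-u\|^2-2\eta\,\mathbb E\langle\nabla_t,w_t-u\rangle+2\eta^2\mathbb E\langle\nabla_t,Q_t\rangle+\eta^2\mathbb E\|g_t\|^2 .$$
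Use $\langle\nabla_t,w_t-u\rangle\ge f(w_t)-f(u)$ and sum over $t$. ∎

Pending gradients can be predicted from those that arrived recently, and convexity controls the latter. The next theorem makes this precise. A *multiplier* is a series $m(z)=\sum_{j\ge0}m_jz^j$ whose coefficients are nonnegative, nonincreasing and summable. We write $\oint$ for the average over $|z|=1$.

**Theorem 1.** Let $m$ be a multiplier, and define
$$C_k(z)=\sum_{j=1}^{k-1}z^j-z^km(z),\qquad \bar C=\mathbb E\,C_d .$$
If $\alpha>\operatorname{Re}\bar C$ on the unit circle, then
$$\mathcal E\le\frac{m(1)\Delta}{\eta}+\alpha\Gamma_0+\frac\Gamma4\oint\frac{\mathbb E|C_d|^2}{\alpha-\operatorname{Re}\bar C}.$$

*Proof.* Let $A_t=\sum_{s+d_s\le t}m_{t-s-d_s}g_s$ and $\lambda_h=m_{h-1}-m_h\ge0$. Then
$$\eta A_t=\sum_{h\ge1}\lambda_h(w_{t-h}-w_t),\qquad \sum_{h\ge1}h\lambda_h=m(1).$$
By convexity and telescoping,
$$\sum_{t=1}^T\langle\nabla_t,w_{t-h}-w_t\rangle\le\sum_{t=1}^T\big(f(w_{t-h})-f(w_t)\big)\le h\Delta .$$
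Hence $\sum_t\langle\nabla_t,A_t\rangle\le m(1)\Delta/\eta$.

Now set $X=\sum_{t=1}^T\nabla_tz^t$ and $Y=\sum_{s=1}^TC_{d_s}(z)g_sz^s$. For $t\le T$, the coefficient of $z^t$ in $Y$ is $Q_t-A_t$. By Parseval's identity,
$$\sum_{t=1}^T\langle\nabla_t,Q_t-A_t\rangle=\oint\operatorname{Re}\langle X,Y\rangle .$$
Write $Y=\bar CX+Z$, where $Z=\sum_s(C_{d_s}g_s-\bar C\nabla_s)z^s$. For each fixed $z$, the terms of $Z$ are martingale differences, so $\mathbb E\|Z\|^2\le\Gamma\,\mathbb E|C_d|^2$. Finally,
$$\operatorname{Re}\langle X,Y\rangle\le(\operatorname{Re}\bar C)\|X\|^2+\|X\|\|Z\|\le\alpha\|X\|^2+\frac{\|Z\|^2}{4(\alpha-\operatorname{Re}\bar C)} .$$
Take expectations and use $\oint\mathbb E\|X\|^2=\Gamma_0$. ∎

We say that a delay law *admits* a pair $(\alpha,\beta)$ of positive numbers if every instance of (2) satisfies
$$\Gamma/2+\mathcal E\le 2D\Delta/\eta+\alpha\Gamma_0+\beta\Gamma. \tag{3}$$
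One can read $\alpha$ as an effective delay and $\beta$ as an inflation of the variance.

### A. Case 1: Arbitrary Delay Law

Take $m=0$ and $\alpha=2D$. Then $|\bar C|\le D$ and $\oint\mathbb E|C_d|^2=D-1$. So every law admits $(2D,1)$, which recovers the usual dependence on the mean.

### B. Case 2: Geometric Delays

**Theorem 2.** Suppose $\Pr(d>j)=r^j$, where $r=1-1/D$ and $D>1$. For every integer $h\ge1$, this law admits $(2h,\ 1+D^2/h^2)$.

*Proof.* Take $m_j=\lambda\,\mathbb I[j<h]$ with $\lambda=1/(r^{-h}-1)\le D/h$. Then $m(1)\le D$. For $j\ge1$, the coefficient of $z^j$ in $\bar C$ is
$$\Pr(d>j)-\lambda\Pr(j-h<d\le j).$$
For $j\ge h$ it equals $r^j-\lambda(r^{j-h}-r^j)=0$. For $j\le h$ it equals $r^j-\lambda(1-r^j)$, which decreases to 0 at $j=h$ and so lies in $[0,1]$. Thus $|\bar C|\le h$. Also,
$$\oint\mathbb E|C_d|^2=D-1+\lambda^2h\le D+D^2/h .$$
Apply Theorem 1 with $\alpha=2h$. The coefficient of $\Gamma$ in (3) is at most $\frac12+\frac14(D/h+D^2/h^2)\le1+D^2/h^2$. ∎

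### C. Case 3: Log-Convex Delays

A law is *log-convex* if $p_k=\Pr(d=k)$ is positive and $p_{k+1}^2\le p_kp_{k+2}$ for all $k\ge1$. Such a sequence is decreasing and convex. Examples include mixtures of geometric laws and rounded-up Gamma or Weibull laws of shape at most 1. We need two lemmas.

**Lemma 2** (Kaluza [17])**.** If $(c_j)_{j\ge0}$ is positive and log-convex, and $c(z)=\sum_jc_jz^j$, then $1/c(z)=b_0-\sum_{j\ge1}b_jz^j$ with all $b_j\ge0$.

Comparing coefficients gives $b_j\le b_0c_j/c_0$. So if $(c_j)$ is bounded, the series converges for $|z|<1$. Let $\lambda=\lim_{z\uparrow1}1/c(z)$. Then $1/c-\lambda=\sum_{j\ge1}b_j(1-z^j)$, and therefore
$$\frac{1/c(z)-\lambda}{1-z}\ \text{ has the nonnegative, nonincreasing coefficients }\ \sum_{j>i}b_j\quad(i\ge0). \tag{4}$$

**Lemma 3.** Let $(q_j)_{j\ge0}$ be a nonincreasing convex probability sequence with generating function $q$. For $|z|=1$ and every integer $h\ge1$,
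$$\operatorname{Re}q\ge0,\qquad \operatorname{Re}[(1-z)q]\ge0,\qquad \operatorname{Re}q+h\operatorname{Re}[(1-z)q]\ge\tfrac34\sum_{j<h}q_j .$$

*Proof.* We have $q_j=\sum_{n\ge1}(q_{n-1}-2q_n+q_{n+1})(n-j)_+$. All three claims are linear in $q$, so it suffices to treat $q_j=2(n-j)_+/(n(n+1))$. Put $x=\frac1n|\sum_{j=1}^nz^j|\in[0,1]$. Expanding $x^2$ and $(1-z)q$ gives
$$\operatorname{Re}q=\frac{1+nx^2}{n+1}\ge x^2,\qquad \operatorname{Re}[(1-z)q]=\frac{2\big(n-\operatorname{Re}\sum_{j=1}^nz^j\big)}{n(n+1)}\ge\frac{2(1-x)}{n+1}.$$
Now use $\sum_{j<h}q_j\le\min\{1,2h/(n+1)\}$ and $x^2+1-x\ge3/4$. ∎

**Theorem 3.** Let $\ell=1+\ln(2D)$. For every integer $h\ge1$, a log-convex law admits $\big(3h,\ 900\,\ell^3/F(h)^2\big)$.

*Proof.* Define
$$\theta=\frac{F(h)}{12\ell},\qquad \phi=\mathbb Ez^{d-1},\qquad q=(1-\theta)\phi+\theta,\qquad \psi=(1-z)q .$$
Raising the first term of a log-convex sequence keeps it log-convex. So $(q_j)$ is a log-convex probability sequence, and $\sum_{j<h}q_j\ge F(h)$. Lemma 3, applied to $\phi$ and to $q$, shows that on the unit circle
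$$\operatorname{Re}q\ge\theta,\qquad \operatorname{Re}\psi\ge0,\qquad \operatorname{Re}q\ge9\ell\theta-h|\psi|. \tag{5}$$

*Step 1: the multiplier.* Let
$$m=a+\frac b\ell,\qquad a=\frac{1/q-1}{1-z}=\frac{1-q}{\psi},\qquad b=\int_0^D\frac{d\sigma}{1+\sigma\psi}.$$
By (4), $a$ is a multiplier, with $a(1)=q'(1)\le D$.

The sequence $c_j=1+\sigma q_j$ is a sum of log-convex sequences, so it is log-convex. Its generating function is $(1+\sigma\psi)/(1-z)$. By (4) with $\lambda=0$, the series $1/(1+\sigma\psi)$ is a multiplier, and its value at $z=1$ is 1. Hence $m$ is a multiplier with $m(1)\le2D$.

*Step 2: its size.* From now on $|z|=1$. Put $\nu=D/(1+D|\psi|)$, so that
$$\nu\le\min\{D,1/|\psi|\}\le2\nu .$$
Then $|a|\le\min\{D,2/|\psi|\}\le4\nu$. By (5), $|1+\sigma\psi|\ge\max\{1,\sigma|\psi|\}$. Since $|\psi|\le2$, integration gives $|b|\le D$ and $|\psi b|\le\ell$. Therefore $|b|/\ell\le2\nu$ and $|m|\le6\nu$.

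*Step 3: the mean.* We have $\bar C=z\big[\frac{1-\phi}{1-z}-\phi m\big]$. Substitute $(1-\theta)\frac{1-\phi}{1-z}=qa$, $(1-\theta)\phi=q-\theta$ and $zq=q-\psi$. This gives
$$(1-\theta)\bar C=\theta zm+\frac{\psi b}{\ell}-\frac{qb}{\ell}.$$
For the last term, note that
$$\operatorname{Re}\frac{q}{1+\sigma\psi}=\frac{\operatorname{Re}q+\sigma|q|^2\operatorname{Re}(1-z)}{|1+\sigma\psi|^2}\ge\frac{\operatorname{Re}q}{(1+\sigma|\psi|)^2}.$$
Integrating over $\sigma$ and using (5) gives $\operatorname{Re}(qb)\ge\nu\operatorname{Re}q\ge9\ell\theta\nu-h$. Thus
$$(1-\theta)\operatorname{Re}\bar C\le6\theta\nu+1-9\theta\nu+h/\ell\le2h-3\theta\nu .$$
Since $\theta\le1/12$, the choice $\alpha=3h$ satisfies $\alpha-\operatorname{Re}\bar C\ge3\theta\nu>0$.

*Step 4: the noise.* Let $S_k=\sum_{j=1}^{k-1}z^j$ and $H=\min\{D,2/|1-z|\}$. The bound $|1-e^{i\omega}|\ge2|\omega|/\pi$ for $|\omega|\le\pi$ gives $\oint H\le\ell$. We also have
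$$|C_k|^2\le2|S_k|^2+72\nu^2,\qquad \frac1\nu\le\frac1D+|1-z|,\qquad \nu\le\frac H\theta ,$$
where the last bound uses $|q|\ge\theta$. Moreover, $\oint\mathbb E|S_d|^2\le D$ and $|1-z|\,\mathbb E|S_d|^2\le2\mathbb E|S_d|\le2H$. Hence
$$\oint\frac{\mathbb E|C_d|^2}{\nu}\le2+4\ell+\frac{72\ell}\theta\le\frac{73\ell}\theta .$$
By Theorem 1, (3) holds with $\beta=\frac12+\frac{73\ell}{12\theta^2}\le900\,\ell^3/F(h)^2$. ∎

### D. Mistake Bounds

**Corollary 1.** Suppose the delay law admits $(\alpha,\beta)$, and put $\kappa=\alpha+\beta K/\gamma$. For any matrix $W^*$, let $L=T\,\mathbb E\,l_H(W^*,(x,y))$ and $B=R\|W^*\|_F$. Delaytron satisfies the following.

- (a) If $\mathbb E\|x\|^2\le R^2$, then $M\le L+2B\sqrt{\kappa T}$.
- (b) If $\|x\|\le R$ almost surely, then $M\le L+2B\sqrt{\kappa(M+\gamma^2T/K)}$. If also $L=0$, the expected number of wrong predictions is at most $5B^2\kappa+2\gamma T$.

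For geometric delays, one can take $\kappa\le K/\gamma+5(D^2K/\gamma)^{1/3}$.

*Proof.* By (1), $\Delta=0$ and $\mathrm{Reg}(0)\ge0$. Lemma 1 with $u=0$, together with (3), gives
$$\mathbb E\Big\|\sum_{t\le T}\tilde U_t\Big\|_F^2\le2(\alpha\Gamma_0+\beta\Gamma).$$
Also $\langle W^*,U_t\rangle\ge\mathbb I[\hat y_t\ne y_t]-l_H(W^*,(x_t,y_t))$. Summing and applying Cauchy–Schwarz,
$$M\le L+\|W^*\|_F\sqrt{2(\alpha\Gamma_0+\beta\Gamma)} .$$
Cauchy–Schwarz also gives $\Gamma_0\le2R^2M$.

The average of $\|\tilde U_t\|_F^2$ over $\tilde y_t$ is $(1+K/\gamma)\|x_t\|^2$ when $\hat y_t\ne y_t$, and at most $2\gamma\|x_t\|^2$ otherwise. So $\Gamma\le2R^2KT/\gamma$ in case (a), and $\Gamma\le2R^2(KM/\gamma+\gamma T)$ in case (b). This proves both bounds on $M$.

If $L=0$ in (b), solving the quadratic inequality gives
$$M\le4B^2\kappa+2B\gamma\sqrt{\kappa T/K}\le5B^2\kappa+\gamma^2T/K.$$
For geometric delays, use Theorem 2 with $h=\lceil(D^2K/\gamma)^{1/3}\rceil$. ∎

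On bounded separable data with tuned $\gamma$, Case 1 gives $\mathcal O(B\sqrt{KT}+B^2D)$ wrong predictions. For geometric delays, the bound improves to
$$\mathcal O\big(B\sqrt{KT}+B^{3/2}D^{1/2}(KT)^{1/4}\big).$$
To obtain it, set $\gamma T$ equal to the expression in parentheses; the bound is trivial if this exceeds $T/2$. The delay term $B^2D$ is thus replaced by its geometric mean with the undelayed bound.

The hinge regret studied in [1] is also covered, provided one uses $g_t=\mathbb I[\tilde y_t=y_t]\,\nabla l_H(W_t,(x_t,\tilde y_t))/P_t(\tilde y_t)$. Then $\Delta\le1$, $\Gamma_0\le2R^2T$ and $\Gamma\le2R^2KT/\gamma$. With tuned $\eta$, Lemma 1 gives hinge regret at most $2B\sqrt{\kappa T}+2D$.

## IV. Lower Bounds

### A. Uniform Delays

The geometric law with mean $n$ stochastically dominates the uniform law on $\{1,\dots,n\}$, because $(1-1/n)^j\ge1-j/n$. The two can therefore be coupled so that the geometric delay is at least as long in every round.

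**Theorem 4.** Fix $\gamma\in(0,1/2]$. Let $n\ge n_0(\gamma)$ and $T\ge4n^2$. There is a two-class distribution on $\mathbb R^2$ with $\mathbb E\|x\|^2\le3$, and a matrix $W^*$ with zero hinge loss and $\|W^*\|_F^2=150T/(\gamma n)$, such that Delaytron satisfies:

- (a) $M\ge\gamma^2T/2048$ under delays uniform on $\{1,\dots,n\}$;
- (b) $M\le C_\gamma Tn^{-1/6}$ under geometric delays with mean $n$.

*Proof.* The idea is that a rare example starts an oscillation, which uniform delays then sustain.

*The data.* Put $J=8n/\gamma$, $c_J=1-J^{-2}$ and $\rho^2=\gamma n/(300T)$. Let $y$ be uniform on $\{\pm1\}$ and $x=y\,(\xi,\rho)$. Independently of $y$, let $\xi=J$ with probability $J^{-2}$ (a *rare* round), and $\xi=\pm1$ with probability $c_J/2$ each. The matrix $W^*$ with rows $\pm(0,1/(2\rho))$ has the stated properties. Part (b) now follows from Corollary 1(a).

For (a), take $\eta=1$ and let $(a_t,b_t)$ be the difference of the two rows of $W_t$. Round $t$ generates the update $\zeta_t(\xi_t,\rho)$, where
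$$\zeta_t=\mathbb I[\tilde y_t=y_t]/P_t(y_t)-y_t\hat y_t .$$
We always have $\gamma/2\le|\zeta_t|\le3/\gamma$. The mean of $\zeta_t$ is 2 if $\hat y_t\ne y_t$, and 0 otherwise. In particular, $|\rho b_t|\le n/100$ for all $t\le T$.

If $|a_t|>n/100$, then among the examples with $|\xi|=1$, exactly those with $\xi=-\operatorname{sign}a_t$ are misclassified. Let $u_t=\zeta_t\xi_t\mathbb I[|\xi_t|=1]$ and $\mu_t=\mathbb E[u_t\mid\mathcal F_t]$. Then
$$|\mu_t|\le c_J\ \text{ always},\qquad \mu_t=-c_J\operatorname{sign}a_t\ \text{ if }|a_t|>n/100 .$$

*Regular windows.* Call a window $(t,t']$ of length at most $n$ *regular* if
$$\Big|\sum_{i:\ t<i+d_i\le t'}u_i-\sum_{j=t+1}^{t'}\frac1n\sum_{i=j-n}^{j-1}\mu_i\Big|\le\frac n{100}. \tag{6}$$
The expression inside the absolute value is a sum over $i$ of at most $2n$ martingale differences, each bounded by $4/\gamma$. By Azuma's inequality, (6) fails with probability at most $2e^{-c\gamma^2n}$ for an absolute $c>0$.

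Call $s\in(3n,T-n^2]$ *good* if $s$ is rare, no other round in $[s-3n,s+n^2]$ is rare, and every window in $[s-2n,s+n^2]$ is regular. By a union bound, each such $s$ is good with probability at least $J^{-2}/2$ when $n$ is large.

A *run* is a maximal interval on which $a_t>n/100$ throughout, or $a_t<-n/100$ throughout. It is *long* if it has at least $0.8n$ rounds. Fix a good $s$.

*The oscillation starts.* The rare update arrives at $\tau=s+d_s$ and has first coordinate of size at least $4n$. By (6), $\max\{|a_{\tau-1}|,|a_\tau|\}\ge1.9n$. Over a regular window with no rare arrival, $a_t$ moves by at most $1.01n$. So one of $[\tau-1-n,\tau-1]$ and $[\tau,\tau+n]$ lies in a long run.

*The oscillation persists.* Let $t\in[\tau,s+n^2-n]$ be the first round after a long run. By symmetry, assume that the run is negative, so $a_t\ge-n/100$. For $1\le j\le n$, the $n$ rounds before $t+j$ include at least $\min\{0.8n,n-j\}$ rounds of that run. Their average $\mu_i$ is therefore at least
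$$c_J\big(1-2j/n-2(0.2-j/n)_+\big).$$
Summing over $j\le k$ and using (6),
$$a_{t+k}\ge c_J\big(k(1-k/n)-0.04n-1\big)-0.02n .$$
For $0.08n\le k\le0.92n$ we have $k(1-k/n)\ge0.0736n$, so $a_{t+k}>n/100$ for large $n$. Thus another long run begins within $0.08n+1$ rounds of $t$.

By induction, runs cover at least half of $(s,s+n^2]$. These intervals are disjoint for distinct good $s$. Hence
$$\sum_{t\le T}\Pr(|a_t|>n/100)\ge\frac T2\cdot\frac{J^{-2}}2\cdot\frac{n^2}2=\frac{\gamma^2T}{512}. \tag{7}$$
Given $\mathcal F_t$, each such round is an error with probability at least $1/4$. This proves (a). ∎

The proof of (7) also works with $\rho=0$. In that case the risk (1) satisfies $f(W_t)\ge|a_t|/4$. Taking $\gamma=1/2$ gives an instance of (2) with $\eta=1$, $\mathbb E\|g\|^2\le10$ and
$$\mathrm{Reg}(0)\ge c\,nT. \tag{8}$$

### B. Every Delay Law

**Theorem 5.** There are absolute constants $c,C,h_0>0$ with the following property. For every delay law with $h_*\ge h_0$ and every $T\ge CD^2$, there is a convex $f$ minimized at 0, with an i.i.d. oracle satisfying $\mathbb E\|g\|^2\le3$, for which (2) with $\eta=1$ has $\mathrm{Reg}(0)\ge c\,h_*T$.

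*Proof.* The idea is that noise lifts a coordinate by about $\sqrt{h_*}$. About $h_*$ corrections are issued before enough of them arrive, and the coordinate overshoots by their total.

*The instance.* Write $h=h_*$, and put
$$J=\lceil8\sqrt h\rceil,\qquad k=\lfloor h/2\rfloor,\qquad \varepsilon=10^{-5}/h,\qquad \delta=h/(8T).$$
On $\mathbb R^{T^2}$, define the nonnegative convex function
$$\varphi(w)=\max\{0,\max_iw(i)\}+\delta\max_{|S|\le T}\sum_{i\in S}\big(-w(i)-h/8\big).$$
Each round draws a uniform index $i$. With probability $\varepsilon$, the oracle returns a *kick* $\pm Je_i$ with a uniform sign. Otherwise it returns a subgradient of $\varphi$. For the first term it uses $e_j$, where the *leader* $j$ is a largest positive coordinate, or 0 if no coordinate is positive. For the second term it uses a smallest maximizing set $S$.

This oracle is unbiased for $f=(1-\varepsilon)\varphi$, and $f(0)=0$. Also $\mathbb E\|g\|^2\le1+\delta^2T+\varepsilon J^2\le3$.

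Condition on the $T$ indices being distinct. This has probability at least $1/2$, and since $f\ge0$ it costs at most a factor of 2. Each coordinate now receives at most one kick and is zero until that kick arrives. So at most $T$ coordinates are ever nonzero.

The second term of $\varphi$ raises a coordinate by at most $\delta T=h/8$ in total, and only after the coordinate has been below $-h/8$. Hence each coordinate is positive during at most one interval, which begins with the arrival of an upward kick.

*Few rounds have a leader.* Given the past, a round led by $i$ issues a correction of $-1$ to $i$ with delay at most $h$ with probability $(1-\varepsilon)F(h)\ge0.9/\sqrt h$. After $J$ such corrections and $h$ further rounds, $i$ is no longer positive. So an upward kick leads for at most $J\sqrt h/0.9+h\le11h$ rounds in expectation. The expected number of rounds with a leader is therefore at most $6\varepsilon hT$.

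*Many kicks overshoot.* Consider an upward kick issued in a round $s\le T/4$ and arriving at $\tau=s+d_s$. Call it *typical* if:

1. $d_s\le T/4$, and no other kick arrives within $240h$ rounds of $\tau$;
2. none of the rounds $\tau,\dots,\tau+k-1$ issues a kick or has delay above $T/8$;
3. fewer than $J$ of these rounds have delay at most $k$.

The expected number of other kicks arriving in any given round is at most $\varepsilon$. Since $k<h_*$, we have $kF(k)\le\sqrt k$. By Markov's inequality and a union bound, the kick fails to be typical with probability at most
$$\frac{4D}T+(480h+1)\varepsilon+k\varepsilon+\frac{8kD}T+\frac{\sqrt k}J\le\frac14$$
for large $C$, where we used $k\le2D$. So the expected number of typical kicks is at least $\varepsilon T/12$.

Call a typical kick *blocked* if round $\tau-1$ has a leader. By condition 1, that coordinate was positive throughout the preceding $240h$ rounds. These intervals are disjoint for distinct typical kicks. The expected number of blocked kicks is thus at most $6\varepsilon hT/(240h)=\varepsilon T/40$. In expectation, at least $\varepsilon T/20$ kicks are typical and unblocked.

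The coordinate $i$ of such a kick is the only positive one in rounds $\tau,\dots,\tau+k-1$. It stays positive throughout them by condition 3. All $k$ rounds therefore issue a correction to $i$, and by condition 2 these arrive by round $3T/4$. From then on,
$$w_t(i)\le J-k+h/8\le-h/4,$$
provided $h_0$ is large. This coordinate contributes at least $\delta h/8$ to $\varphi$ in each remaining round. Therefore
$$\mathrm{Reg}(0)\ge\frac{1-\varepsilon}2\cdot\frac{\varepsilon T}{20}\cdot\frac T4\cdot\frac{\delta h}8\ge c\,hT. \qquad∎$$

### C. Matching Rates

**Corollary 2.** There are absolute constants $c,C>0$ such that the following hold whenever $T\ge CD^2$.

- (a) Every delay law has $c\sqrt{h_*T}\le\mathcal R_T\le C\sqrt{DT}$.
- (b) Every log-convex law has $\mathcal R_T\le C(1+\ln 2D)^{3/2}\sqrt{h_*T}$.
- (c) The geometric law has $\mathcal R_T=\Theta(D^{1/3}\sqrt T)$.
- (d) The uniform law on $\{1,\dots,n\}$ has $\mathcal R_T=\Theta(\sqrt{DT})$.

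*Proof.* If the law admits $(\alpha,\beta)$, then Lemma 1 and (3), with $\eta=(2(\alpha+\beta)T)^{-1/2}$, give
$$\mathcal R_T\le\sqrt{2(\alpha+\beta)T}+2D .$$
The upper bounds follow from Case 1, from Theorem 3 with $h=h_*$, and from Theorem 2 with $h=\lceil D^{2/3}\rceil$.

For the lower bounds, suppose an instance minimized at 0, with $\mathbb E\|g\|^2\le G^2$, has regret at least $\chi T$ at step size 1. Given $\eta$, use the objective $\eta G^{-2}f(Gw/\eta)$ and the oracle $G^{-1}g(Gw/\eta,\omega)$. This instance has second moment at most 1, and its regret at step size $\eta$ is at least $\eta\chi T/G^2$.

On the other hand, for $f(w)=|w-1|$ we have $|w_t|\le\eta(t-1)$, so the regret is at least $\min\{T/2,1/(4\eta)\}$. Together, the two instances give
$$\mathcal R_T\ge\tfrac12\min\{T,\sqrt{\chi T}/G\}.$$
Apply this to Theorem 5 and to (8), where $n=2D-1$. When $h_*$ or $n$ is below the constant required there, use instead the classical $\Omega(\sqrt T)$ lower bound for Lipschitz stochastic convex optimization, which holds for every algorithm [19]. Finally, the geometric law has $F(h)\le h/D$, so $h_*\ge D^{2/3}$. ∎

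For example, Gamma or Weibull delays of fixed shape $a\le1$ have $F(h)\asymp(h/D)^a$ for $h\le D$. Their regret is $D^{a/(2a+1)}\sqrt T$ up to logarithmic factors. If half of the feedback is immediate and the rest is geometric, then $h_*\le4$. In that case, applying all of the stale updates at full weight costs at most a power of $\log D$.

## V. Conclusion and Future Work

On i.i.d. data, the sum of the delays does not determine Delaytron's performance, and longer delays can improve it. Its update rule has effective delay of order $D$ under uniform delays, $D^{2/3}$ under geometric delays, and $h_*$ up to logarithms under every log-convex law.

The results have three limits. The lower bounds concern rule (2), and do not apply to learners that discard or reweight updates by age. Theorem 4 uses features with bounded second moment rather than bounded norm. Theorem 5 uses a general convex objective, so the exponent $2/3$ is tight for the update rule but may be improvable for the Perceptron risk (1). It remains open to settle that exponent, to determine the logarithmic factor in Theorem 3, and to classify the laws that are not log-convex.

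## References

[1] N. Manwani and M. Agarwal. Delaytron: Efficient learning of multiclass classifiers with delayed bandit feedbacks. arXiv:2205.08234, 2022.

[2] S. Kakade, S. Shalev-Shwartz and A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.

[3] A. Beygelzimer, F. Orabona and C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. *ICML*, 2017.

[4] Y. Shibukawa, T. Tsuchiya, S. Sakaue and K. Yamanishi. Bandit and delayed feedback in online structured prediction. *NeurIPS*, 2025.

[5] O. Chapelle. Modeling delayed feedback in display advertising. *KDD*, 2014.

[6] K. Quanrud and D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.

[7] K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

[8] A. Attia, O. Gaash and T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503, 2024.

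[9] Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.

[10] S. Sra, A. W. Yu, M. Li and A. Smola. AdaDelay: Delay adaptive distributed stochastic optimization. *AISTATS*, 2016.

[11] K. Jain, A. Raj, S. Prakash and G. Varma. Distributed Perceptron under bounded staleness, partial participation, and noisy communication. arXiv:2601.10705, 2026.

[12] I. Mitliagkas, C. Zhang, S. Hadjis and C. Ré. Asynchrony begets momentum, with an application to deep learning. *Allerton*, 2016.

[13] S. Bernard. Distributed delays stabilize negative feedback loops. arXiv:0910.4520, 2009.

[14] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

[15] G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

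[16] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[17] T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*, 1928.

[18] Ph. Clément and J. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM J. Math. Anal.*, 1981.

[19] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
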